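# Accuracy of Teams of Learning Automata with Finely Discretized Weights: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—A connectionist system of learning automata represents each real weight by an automaton whose actions form a grid. This paper determines the accuracy attained by the $L_{R-I}$ algorithm as its learning parameter $b$ tends to zero, when the mesh is $o(\sqrt b)$ or zero. The reinforcement is binary, and its expectation is smooth and positive with a unique, interior, nondegenerate maximum. The initial densities are smooth, positive, and such that the associated Ordinary Differential Equation (ODE) converges to this maximum. The answer depends on the least eigenvalue $\lambda$ of the negative Hessian scaled to unit diagonal. If $\lambda\ge1/2$, the final loss is of order $b$ in probability. If $\lambda<1/2$, then for an open dense set of these initial densities it is of order $(\log 1/b)^{-2\lambda/(1-2\lambda)}$. For strongly concave problems, representing each weight by the average of $K\ge1/(2\lambda)$ identical automata restores a loss of $O(b\log^2(1/b))$. Both regimes occur for one threshold unit on the unit square.**

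## I. Introduction

The subject of this paper is a team of learning automata in which every automaton learns one real weight from a common reinforcement. Such teams were used to learn discriminant functions in [2], and they are the units of the feedforward networks of Thathachar and Phansalkar [1]. An automaton has finitely many actions, so the weights are discretized. It is remarked in [1] that this need not reduce performance, since the grid can be made fine, and that the ODE method extends to compact action sets.

We ask what a fine grid actually achieves. *When the mesh is no longer the limitation, how close to the optimum does the Linear Reward-Inaction ($L_{R-I}$) algorithm come, as a function of its learning parameter $b$?* A finite-horizon ODE approximation cannot answer this, because the ODE needs an unbounded time to resolve the optimum.

We answer the question for binary reinforcement with a smooth positive expectation and a unique, interior, nondegenerate maximum, assuming that the ODE converges to it. Let $\lambda$ be the least eigenvalue of the negative Hessian scaled to unit diagonal. For $\lambda\ge1/2$ the final loss is of order $b$. For $\lambda<1/2$ and generic initial densities it is only a negative power of $\log(1/b)$, with an explicit exponent (Theorem 1). Further refinement of the grid, early stopping, and fixed changes in the ratios of the learning parameters do not improve this order. For strongly concave problems, sharing each weight among several automata does (Theorem 2).

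The mechanism is as follows. At ODE time $t$, each action distribution has width $t^{-1/2}$, while its center approaches the optimum at rate $t^{-\lambda}$. If $\lambda<1/2$, the distribution narrows faster than it moves. The density at the optimal weight then falls like $\exp(-ct^{1-2\lambda})$. The ODE can recover from any positive density, but the algorithm permanently loses a set of actions whose probability is much smaller than $b$.

Several ingredients have precedents. Monotonicity of the expected payoff of a team is due to Narendra and Wheeler [3], and exponential test functions for absorption probabilities go back to Norman [4]. The ODE is the replicator equation on a continuum [5]. The closest earlier work is that of Cressman, Hofbauer and Riedel [6] and Cressman [7] on the stability of this equation, including its Gaussian solutions for quadratic payoffs. The condition $\lambda>1/2$ is a second order form of the neighborhood superiority conditions used there (Remark 2). That work concerns the deterministic equation.

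Extinction below a survival threshold is studied for selection models in [8]. Sensitivity to the learning rate and premature convergence are known for related optimization algorithms [9], [10], and a different, Gaussian, scheme for continuous actions is given in [11]. To our knowledge, the accuracy of the finely discretized $L_{R-I}$ team, and the jump in its order, have not been obtained before.

Section II describes the model. Section III analyzes the ODE, follows the algorithm over horizons which grow as $b\to0$, and proves the two theorems. Section IV applies them to pattern recognition, and Section V concludes. One longer proof is given in the Appendix.

## II. The Learning Problem

### A. Environment

There are $N$ weights, and the $i$th belongs to a compact interval $I_i$. When the weight vector $w$ is used, the environment returns a reinforcement $r\in\{0,1\}$ which equals 1 with probability $d(w)$, independently of the past. Independent, identically distributed context vectors are averaged into $d$. In pattern recognition, $d(w)$ is the probability of correct classification. Put $d^*=\max d$ and $d_0=\min d$.

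*Assumption 1:* The function $d$ is $C^4$ on $\prod_i I_i$, and $d_0>0$. It has a unique maximizer, which is interior and is taken as the origin. The matrix $A=-\nabla^2d(0)$ is positive definite.

*Definition 1:* Let $D$ be the diagonal part of $A$ and let $\Gamma=D^{-1}A$. The least eigenvalue of $\Gamma$ is denoted by $\lambda$.

The matrix $\Gamma$ is similar to $D^{-1/2}AD^{-1/2}$. Hence it is diagonalizable, $0<\lambda\le1$, and $\lambda$ does not depend on the units of the weights.

### B. Learning Algorithm

Automaton $i$ holds a probability measure $p_i$ on $I_i$ and has learning parameter $b\beta_i$. Here $\beta_i\in(0,1]$ is fixed and $0<b\le1/2$. We label step $k$ by the time $t=kb$. At each step the automata draw independent actions $\alpha_i\sim p_i(t)$, receive $r$, and update by

$$p_i(t+b)=p_i(t)+b\beta_i r\,\big(\delta_{\alpha_i}-p_i(t)\big).\tag{1}$$

On a finite grid this is the algorithm of [1].

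*Assumption 2:* There are positive $C^2$ probability densities $\rho_i(0,\cdot)$, independent of $b$, such that uniformly over intervals $J$,

$$p_i(0)(J)=\int_J\rho_i(0,x)\,dx+o(\sqrt b).$$

This covers a continuum of actions. It also covers equal initial probabilities on a regular grid of mesh $o(\sqrt b)$.

Write $\langle p,\psi\rangle=\int\psi\,dp$. Let $f(t)$ be the integral of $d$ against $\prod_jp_j(t)$. Let $g_i(t,x)$ be the same integral with $w_i$ fixed at $x$. The *loss* is $R(t)=d^*-f(t)$.

We rescale the weights so that $\beta_iA_{ii}=1$, and set

$$\ell_i(x)=\beta_i\big(d^*-d(xe_i)\big),$$

where $e_i$ is the $i$th coordinate vector. Then $\ell_i''(0)=1$, $\Gamma_{ij}=\beta_iA_{ij}$, and $\ell_i(x)\asymp x^2$ on $I_i$.

Throughout, $\hat t=1+t$. The letters $c,C$ denote positive constants which do not depend on $b$ or $t$, and $\asymp$ means equality up to such constants.

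### C. The Associated ODE

The mean dynamics of (1) are

$$\partial_t\rho_i=\beta_i\rho_i\,(g_i-f),$$

where $g_i$ and $f$ are now computed from the densities $\rho_j$. We use the variables $X_i=\partial_x\log\rho_i$. They belong to the Banach space $\mathcal X=\prod_iC^1(I_i)$, whose norm is written $\|\cdot\|$.

For $X\in\mathcal X$, let $q_i[X]$ be the probability density with logarithmic derivative $X_i$. The ODE becomes

$$\dot X=F(X),\qquad F_i(X)(x)=\beta_i\int\partial_id(x,w_{-i})\prod_{j\ne i}q_j[X](w_j)\,dw_j.\tag{2}$$

The map $F$ is bounded and globally Lipschitz on $\mathcal X$. Thus (2) defines a continuous flow for all positive and negative times.

*Definition 2:* The *basin* $\mathcal B\subset\mathcal X$ consists of the initial states from which every $\rho_i(t)$ converges weakly to $\delta_0$.

## III. Analysis

Lemmas 1, 2, 3, 6(1) and 7 need less than Assumption 1. They require only that $d$ be positive and $C^4$, that the origin be an interior global maximizer, and that $\ell_i(x)\asymp x^2$. In that generality, $\Gamma$ is diagonalizable with nonnegative eigenvalues. This will be used in Theorem 2.

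### A. Two Properties of the Algorithm

*Lemma 1 (cf. [3]):* $R(t)$ is a nonnegative supermartingale. In particular, $R_\infty=\lim_tR(t)$ exists almost surely.

*Proof:* Work in $L^2(\prod_ip_i(t))$, and let $E_i$ average over coordinate $i$. If $\alpha$ is rewarded, the new value of $f$ is $(\mathsf Td)(\alpha)$, where

$$\mathsf T=\prod_i\big(b\beta_i\,\mathrm{Id}+(1-b\beta_i)E_i\big).$$

This operator is positive semidefinite and fixes the constants. The conditional mean increment of $f$ is the inner product of $d$ with $\mathsf Td-f$. It equals the inner product of $d-f$ with $\mathsf T(d-f)$, which is nonnegative. □

*Lemma 2:* Given the history up to time $t$, the probability that $p_i(s)(J)$ fails to tend to zero as $s\to\infty$ is at most $p_i(t)(J)/(b\beta_id_0)$.

*Proof:* Rewards occur infinitely often. The next rewarded action of automaton $i$ has law $g_ip_i/f\le p_i/d_0$. As long as no action in $J$ has been rewarded, the mass of $J$ after $n$ further rewards is $(1-b\beta_i)^np_i(t)(J)$. Summing over $n$ bounds the probability that an action in $J$ is ever rewarded. □

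### B. Asymptotic Behavior of the ODE

Define $\pi:\mathcal X\to\mathbb R^N$ and $B:\mathbb R^N\to\mathcal X$ by

$$(\pi V)_i=V_i(0),\qquad (Bv)_i(x)=\beta_i\sum_{j\ne i}\partial_i\partial_jd(xe_i)\,v_j.$$

Put $L=B\pi$. Since $\pi B=I-\Gamma$,

$$e^{\sigma L}=\mathrm{Id}+B\Big(\int_0^\sigma e^{s(I-\Gamma)}ds\Big)\pi.$$

Therefore, if $0\le\kappa<1$ and all eigenvalues of $\Gamma$ are at least $\kappa$,

$$\|e^{\sigma L}\|\le Ce^{(1-\kappa)\sigma},\qquad\sigma\ge0.\tag{3}$$

*Lemma 3:* Let $X=t(U-\ell')$, with $t$ sufficiently large and $\|U\|$ sufficiently small.

1) The density $q_i=q_i[X]$ has a unique mode $\nu_i=U_i(0)+O(\|U\|^2)$. Moreover, $q_i(\nu_i)\asymp\sqrt t$, and on $I_i$,

$$\log\frac{q_i(\nu_i)}{q_i(x)}\asymp t(x-\nu_i)^2,\qquad X_i(x)=-t(x-\nu_i)\big(1+O(\|U\|+|x|)\big).$$

2) $F(X)=-\ell'+LU+O(\|U\|^2+t^{-1})$.

3) The derivative of $F$ satisfies $tF'(X)=L+O(\|U\|+t^{-1/2})$ in operator norm.

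*Proof:* 1) We have $X_i'(x)=-t(1+O(\|U\|+|x|))$. Hence $\log q_i$ is strongly concave on a fixed neighborhood of zero. Its critical point there solves $\ell_i'(\nu_i)=U_i(\nu_i)$. Outside this neighborhood,

$$\log q_i(x)-\log q_i(0)=-t\ell_i(x)+O(t\|U\|)\le-ct.$$

These facts give all the assertions. They also show that $q_i$ is exponentially small in $t$ at the endpoints, and that

$$\langle q_i,|x-\nu_i|^k\rangle=O(t^{-k/2}),\qquad\langle q_i,x^2\rangle=O(\|U\|^2+t^{-1}).$$

2) The quantity $\langle q_i,X_i\rangle$ is a difference of endpoint values of $q_i$, and so is exponentially small. Substitute $\ell_i'(x)=x+O(x^2)$ and $U_i(x)=U_i(0)+O(\|U\||x|)$. This gives

$$\langle q_i,x\rangle=U_i(0)+O(\|U\|^2+t^{-1}).$$

Now expand $\partial_id$ and $\partial_i^2d$ to first order in $w_{-i}$ in (2).

3) Let $\psi,\chi\in C^2(I_i)$, with derivatives of $C^1$ norm at most 1. Integration by parts gives $\mathrm{Cov}_{q_i}(\psi,X_i)=-\langle q_i,\psi'\rangle$, up to an exponentially small term. Both

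$$X_i(x)/t+(x-\nu_i)\qquad\text{and}\qquad\chi(x)-\chi(\nu_i)-\chi'(0)(x-\nu_i)$$

are $O\big(|x-\nu_i|(\|U\|+|x-\nu_i|)\big)$. The moment bounds therefore give

$$t\,\mathrm{Cov}_{q_i}(\psi,\chi)=\psi'(0)\chi'(0)+O(\|U\|+t^{-1/2}).$$

The derivative of $\langle q_j[X],\psi\rangle$ in the direction $V$ is $\mathrm{Cov}_{q_j}(\psi,\chi)$, where $\chi'=V_j$. Apply this to $\partial_id$ and $\partial_i^2d$ as functions of $w_j$. Replacing the remaining integration variables by zero causes a further error $O(\|U\|+t^{-1/2})$ in $tF'(X)$. □

For a solution of (2), write $U(t)=X(t)/t+\ell'$.

*Lemma 4:* Let Assumption 1 hold, and put $\gamma=\min(\lambda,1/2)$.

1) The basin $\mathcal B$ is open and nonempty. Solutions starting in it satisfy, locally uniformly in $X(0)$,

$$\|X(t)+t\ell'\|\le C\hat t^{\,1-\gamma}.\tag{4}$$

2) If $\lambda<1/2$, the limit $a=\lim_{t\to\infty} t^\lambda\pi U(t)$ exists for these solutions. The set $\mathcal B_0$ of initial states with $a\ne0$ is open and dense in $\mathcal B$.

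*Proof:* 1) While $t$ is large and $U$ is small, Lemma 3 gives

$$t\dot U=(L-\mathrm{Id})U+O(\|U\|^2+t^{-1}).\tag{5}$$

By (3) and variation of constants,

$$\|U(t)\|\le C_1(T/t)^\gamma\|U(T)\|+C_1\int_T^t(s/t)^\gamma\big(\|U(s)\|^2+s^{-1}\big)\frac{ds}s,$$

where we take $C_1\ge1$. Let $\eta=\|U(T)\|+1/T$. As long as $\|U(s)\|\le4C_1\eta(T/s)^\gamma$, the right side is at most

$$C_1(T/t)^\gamma\big(2\eta+16C_1^2\eta^2/\gamma\big).$$

For small $\eta$ this strictly improves the assumed bound, which therefore persists for all $t\ge T$. By Lemma 3(1), the densities then converge to $\delta_0$.

Conversely, such convergence implies $F(X(t))\to-\ell'$, and hence $U(t)\to0$. Thus $\mathcal B$ consists of the initial states for which $\eta$ is small at some time. This is an open condition, and it gives (4) locally uniformly. Since (2) is autonomous, $\mathcal B$ contains $-T\ell'$ for large $T$.

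2) By (4) and (5), $z=\pi U$ satisfies $t\dot z=-\Gamma z+O(t^{-2\lambda})$. Solving along each eigendirection shows that $t^\lambda z(t)$ converges locally uniformly in $X(0)$. So $a$ exists and is continuous, and $\mathcal B_0$ is open.

Suppose a solution $X$ has $a=0$. Choose $v\ne0$ with $\Gamma v=\lambda v$, and put $V=Bv$. Then $LV=(1-\lambda)V$ and $\pi V=(1-\lambda)v\ne0$. For large $T$, let $\tilde X$ be the solution with $\tilde X(T)=X(T)+\delta V$.

As $\delta\to0$ with $T$ fixed, $\tilde X(0)\to X(0)$. For small $\delta>0$, both solutions therefore satisfy (4) with a constant independent of $T$. By Lemma 3(3), their difference $\Delta$ obeys

$$t\dot\Delta=\big(L+O(t^{-\lambda})\big)\Delta.$$

Gronwall's inequality and (3) give $\|\Delta(t)\|\le C\delta(t/T)^{1-\lambda}$ for $t\ge T$. Variation of constants then gives

$$\Delta(t)=\delta(t/T)^{1-\lambda}\big(V+O(T^{-\lambda})\big).$$

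Consequently $\tilde a=\delta T^{\lambda-1}(\pi V+O(T^{-\lambda}))$, which is nonzero if $T$ is large. This proves density. □

For concave problems no initial bias is needed.

*Lemma 5:* Suppose $d$ is concave and $\partial_i^2d<0$ everywhere, for every $i$. Along any solution of (2), the variances of the $\rho_i(t)$ tend to zero, and every limit point of their vector of means $m(t)$ maximizes $d$. In particular, $\mathcal B=\mathcal X$ if Assumption 1 also holds.

*Proof:* We have $X_i'(t)\le C-ct$. A density on an interval whose logarithm has second derivative at most $-k<0$ has variance at most $1/k$ [12]. Thus the variances are $O(1/\hat t)$. Also,

$$\dot f=\sum_i\beta_i\mathrm{Var}_{\rho_i}(g_i),\qquad\dot m_i=\beta_i\mathrm{Cov}_{\rho_i}(x,g_i),$$

so $|\dot m|^2\le C\dot f/\hat t$. For fixed $0<\sigma<1$, the Cauchy–Schwarz inequality gives

$$\sup_{\sigma t\le s\le t}|m(s)-m(t)|^2\le C\log(1/\sigma)\big(f(t)-f(\sigma t)\big)\longrightarrow0.$$

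If $m(t_n)\to w$ with $t_n\to\infty$, it follows from (2) that $X_i(t_n)/t_n\to\beta_i\partial_id(\cdot,w_{-i})$ uniformly. Hence $\rho_i(t_n)$ concentrates at the maximizer of $d(\cdot,w_{-i})$, which must be $w_i$. A coordinatewise maximizer of a differentiable concave function on a box is a global maximizer. □

### C. Following the Algorithm over Long Horizons

Fix the solution $X$ of (2) determined by Assumption 2. Suppose it satisfies (4) for some $\gamma\in(0,1/2]$. Let $\nu_i(t)$ be the mode of $\rho_i(t)$ for large $t$, and zero for the remaining $t$. Define

$$H_i(t,x)=\log\frac{\rho_i(t,\nu_i(t))}{\rho_i(t,x)},\qquad\omega_i(t,x)=1+\sqrt{\hat t}\,|x-\nu_i(t)|.$$

By Lemma 3(1), for all $t\ge0$,

$$\rho_i\asymp\sqrt{\hat t}\,e^{-H_i},\quad H_i\ge c\omega_i^2-C,\quad|X_i|\le C\sqrt{\hat t}\,\omega_i,\quad|x|\le C\hat t^{-\gamma}\omega_i.\tag{6}$$

Integrating (4) from $\nu_i$ to $x$ gives

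$$H_i(t,x)=t\ell_i(x)+O\big(\hat t^{\,1-\gamma}|x|+\hat t^{\,1-2\gamma}\big).\tag{7}$$

In the setting of Lemma 4(2), $\nu_i(s)=(a_i+o(1))s^{-\lambda}$. Hence, for each fixed $Q$, Lemma 3(1) also gives

$$H_i(s,x)=\tfrac s2(x-a_is^{-\lambda})^2+o(t^{1-2\lambda})\tag{8}$$

as $t\to\infty$, uniformly over $0<s\le t$ and $|x|\le Qt^{-\lambda}$.

We now return to the algorithm. Sums and products over time run over multiples of $b$. Put $u_i=\beta_i(g_i-f)$, computed from $p(t)$, so that $|u_i|\le1$. The conditional mean of $p_i(t+b)$ is $(1+bu_i)p_i(t)$. Define

$$\Lambda_i(t,x)=\rho_i(0,x)\prod_{s<t}\big(1+bu_i(s,x)\big),\qquad M_i(t,dx)=\frac{p_i(t,dx)}{\Lambda_i(t,x)}.$$

This factors $p_i$ into a smooth function $\Lambda_i$ and a measure $M_i$. For every interval $J$, the process $M_i(t)(J)$ is a nonnegative martingale. By Assumption 2 and integration by parts, uniformly in $J$,

$$M_i(0)(J)=|J|+o(\sqrt b).\tag{9}$$

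Let $Z_i=\int\Lambda_i\,dx$, $q_i=\Lambda_i/Z_i$, and $X_i^b=\partial_x\log\Lambda_i$. Let $\tau$ be the first time at which

$$\|X^b(t)-X(t)\|>\sqrt{\hat t}\qquad\text{or}\qquad\max_i|\log Z_i(t)|>1.$$

For $t<\tau$, the function $\log(\Lambda_i/\rho_i)$ differs from its value at $\nu_i$ by at most $\omega_i$. That value is bounded, by (6) and the bound on $Z_i$. Thus

$$C^{-1}e^{-\omega_i}\rho_i\le\Lambda_i\le Ce^{\omega_i}\rho_i,\qquad|\partial_x\Lambda_i|\le C\sqrt{\hat t}\,\omega_i\Lambda_i.\tag{10}$$

The sampling error is measured by

$$\varepsilon(t)=\sum_i\sup\big\{|\langle p_i(t)-q_i(t),\psi\rangle|:\ \psi\text{ Lipschitz},\ |\psi'|\le\omega_i(t,\cdot)\big\}.$$

For $T\le1/b$, put

$$\bar\varepsilon(T)=\sqrt b+\max_{t\le T}\big(E[\varepsilon(t)^2;\,t<\tau]\big)^{1/2}.$$

*Lemma 6:* 1) If $\gamma=1/2$, then $\bar\varepsilon(T)\le C\sqrt b$.

2) Suppose Assumption 1 holds, $\gamma=\lambda<1/2$, and $X(0)\in\mathcal B_0$. Put $h=\max_ia_i^2/2$. There is a $\theta\in(0,1)$, depending only on $\lambda$, such that

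$$\bar\varepsilon(T)\le C\sqrt b\,\exp\big(\tfrac12\theta hT^{1-2\lambda}\big).$$

*Proof:* See the Appendix. □

*Remark 1:* The strict inequality $\theta<1$ is essential. The optimal weight becomes too rare to survive when $hT^{1-2\lambda}$ reaches $\log(1/b)$. The lemma shows that the sampling error is still a positive power of $b$ somewhat after this time.

*Lemma 7:* For a multiple $T\le1/b$ of $b$, with $\bar\varepsilon=\bar\varepsilon(T)$,

$$P(\tau\le T)\le C\bar\varepsilon\,\hat T^{1-\gamma}\log(2+T),\tag{11}$$

$$E[R(T);\,T<\tau]\le C\big(\hat T^{-2\gamma}+\bar\varepsilon\,\hat T^{-\gamma}\big).\tag{12}$$

If $A$ is positive definite, the logarithm in (11) can be omitted.

*Proof:* We have

$$X_i^b(t+b)-X_i^b(t)=\frac{b\beta_i\,\partial_xg_i}{1+bu_i}.$$

Replace the measures $p_j$ by $q_j$ one at a time. This shows that the increment of $X^b$ is $bF(X^b(t))+O(b(b+\varepsilon(t)))$ in $\mathcal X$. The increment is also $O(b)$.

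Interpolate $X^b$ linearly, extend $\varepsilon$ as a step function, and set $\Delta=X^b-X$. Up to time $\tau$, every point of the segment joining $X$ and $X^b$ satisfies (4), with a larger constant. Use Lemma 3(3) for large $t$ and the Lipschitz property of $F$ for bounded $t$. This gives

$$\dot\Delta=\big(L/\hat t+O(\hat t^{-1-\gamma})\big)\Delta+O(b+\varepsilon),\qquad\Delta(0)=0.$$

Take $\kappa=\min(\lambda,1/2)$ if $A$ is positive definite, and $\kappa=0$ otherwise. Since $\hat t^{-1-\gamma}$ is integrable, (3) and Gronwall's inequality yield

$$\sup_{t\le T\wedge\tau}\frac{\|\Delta(t)\|}{\sqrt{\hat t}}\le C\hat T^{1/2-\kappa}\int_0^{T\wedge\tau}\hat s^{\,\kappa-1}\big(b+\varepsilon(s)\big)\,ds.$$

The expectation of the right side is at most $C\bar\varepsilon\sqrt{\hat T}$ if $\kappa>0$. If $\kappa=0$, there is an additional factor $\log(2+T)$.

Next, since $\langle p_i,u_i\rangle=0$,

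$$Z_i(t+b)=Z_i(t)\big(1+b\beta_i\langle q_i-p_i,g_i\rangle\big).$$

For $t<\tau$, (6) and (10) give $\langle p_j,|x|\rangle\le C\hat t^{-\gamma}+\varepsilon$. Because $\nabla d(0)=0$, it follows that $|\partial_xg_i|\le C(\hat t^{-\gamma}+\varepsilon)\omega_i$. Hence

$$E\sup_{t\le T\wedge\tau}|\log Z_i(t)|\le C\big(\bar\varepsilon\,\hat T^{1-\gamma}+\bar\varepsilon^2\hat T\big).$$

Markov's inequality now proves (11). The last term is absorbed because we may assume $\bar\varepsilon\,\hat T^{1-\gamma}\le1$.

Finally, $d^*-d(w)\le C|w|^2$. On $\{T<\tau\}$, (6) and (10) give

$$\langle p_i,x^2\rangle\le\langle q_i,x^2\rangle+C\hat T^{-\gamma}\varepsilon\le C\big(\hat T^{-2\gamma}+\hat T^{-\gamma}\varepsilon\big).$$

This proves (12). □

### D. The Threshold

We say that $R_\infty$ is *of order* $y_b$ if for every $\eta>0$ there is a $C$ such that

$$P(y_b/C\le R_\infty\le Cy_b)\ge1-\eta$$

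for all sufficiently small $b$.

*Theorem 1:* Let Assumptions 1 and 2 hold.

1) If $\lambda\ge1/2$ and $X(0)\in\mathcal B$, then $R_\infty$ is of order $b$.

2) If $\lambda<1/2$ and $X(0)$ belongs to the open dense subset $\mathcal B_0$ of $\mathcal B$, then $R_\infty$ is of order

$$y_b=\big(\log(1/b)\big)^{-2\lambda/(1-2\lambda)}.$$

Moreover, there is a $c>0$ such that $P(\inf_tR(t)\ge cy_b)\to1$ as $b\to0$.

*Proof:* All chosen times are rounded to multiples of $b$. Assumption 1 gives

$$d^*-d(w)\ge c|w|^2\quad\text{on the whole box}.\tag{13}$$

By Lemma 1 and the maximal inequality for nonnegative supermartingales,

$$P\Big(\sup_{t\ge T}R(t)>y\Big)\le P(\tau\le T)+y^{-1}E[R(T);\,T<\tau].\tag{14}$$

1) Here $\gamma=1/2$. Take $T=\delta/b$ with $0<\delta<1$. Lemmas 6 and 7 give, for small $b$,

$$P\Big(\sup_{t\ge T}R(t)>Qb\Big)\le C\sqrt\delta+\frac C{\delta Q}.\tag{15}$$

Choosing $\delta$ small and then $Q$ large proves the upper bound.

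For the lower bound, let $J=[-\eta\sqrt b,\eta\sqrt b]$ and $Y(t)=p_1(t)(J)$. Before $\tau$ we have $\Lambda_1\le C\sqrt{\hat t}$. The martingale property and (9) therefore give

$$E[Y(T);\,T<\tau]\le C\eta+o(1).$$

After time $T$, stop as soon as $R>Qb$ or $Y\ge1/2$. Until then, the increment $\xi=b\beta_1r(1_J(\alpha_1)-Y)$ of $Y$ has conditional moments

$$E\xi\le bYR\le Qb^2Y,\qquad E\xi^2\ge b^2\beta_1^2d_0Y(1-Y)\ge c_1b^2Y.$$

Put $k=6Q/c_1$. We have $e^{-z}\ge1-z+z^2/6$ for $|z|\le1$. Thus $Ee^{-k\xi}\ge1$ when $kb\le1$, and the stopped process $1-e^{-kY}$ is a supermartingale. The conditional probability that it stops with $Y\ge1/2$ is at most $kY(T)/(1-e^{-k/2})$.

If the process never stops, (13) gives $R_\infty\ge c\eta^2b/2$. Together with (15),

$$\limsup_{b\to0}P\big(R_\infty<c\eta^2b/2\big)\le C\sqrt\delta+\frac C{\delta Q}+C_Q\,\eta.$$

Choose $\delta$, then $Q$, and then $\eta$.

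2) Here $\gamma=\lambda$. Fix $1<\zeta<1/\theta$ and define $T$ by

$$hT^{1-2\lambda}=\zeta\log(1/b).$$

Then $T^{-2\lambda}\asymp y_b$, and Lemma 6 gives $\bar\varepsilon(T)\le Cb^{(1-\theta\zeta)/2}$. Since $T$ is only a power of $\log(1/b)$, Lemma 7 gives

$$P(\tau\le T)\to0,\qquad E[R(T);\,T<\tau]\le CT^{-2\lambda}.$$

The upper bound follows from (14).

Choose $i$ with $a_i^2/2=h$. Choose $0<\eta<|a_i|$ so small that $\zeta(1-\eta/|a_i|)^2>1$, and let $J=[-\eta T^{-\lambda},\eta T^{-\lambda}]$. On $J$, (8) gives

$$H_i(T,x)\ge\big(\zeta(1-\eta/|a_i|)^2-o(1)\big)\log(1/b),$$

while $\omega_i(T,x)=O(\sqrt{\log(1/b)})$. By (6) and (10), there is a $\delta>0$ such that, for small $b$, $\Lambda_i(T,\cdot)\le b^{1+\delta}$ on $J$ whenever $T<\tau$. Hence

$$E[p_i(T)(J);\,T<\tau]\le b^{1+\delta}M_i(0)(J)\le Cb^{1+\delta}.$$

By Lemma 2, with probability tending to one, $p_i(t)(J)\to0$. On this event, (13) gives $R_\infty\ge y$, where $y=c\eta^2T^{-2\lambda}$. This is the lower bound.

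Finally, condition on the first time that $R\le y/2$, if there is one. By Lemma 1 and Markov's inequality, $R_\infty<y$ then has conditional probability at least $1/2$. Such a time therefore exists with probability at most $2P(R_\infty<y)\to0$. □

*Remark 2:* The eigenvalue $\lambda$ does not involve the $\beta_i$, so fixed ratios of learning parameters cannot move the threshold. It has the following interpretation. Expansion at the origin gives

$$\sum_i\big[d(0,w_{-i})-d(w)\big]=w^{\mathsf t}(A-D/2)w+O(|w|^3).$$

Thus $\lambda>1/2$ says that, to second order, the optimal actions are in total better replies to any nearby $w$ than the actions of $w$ itself. This is the type of condition studied in [6], [7]. When $\lambda<1/2$, the ODE started in $\mathcal B$ still converges, with loss $O(t^{-2\lambda})$ by Lemmas 3 and 4. Its convergence depends on actions which the algorithm has lost.

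### E. Sharing a Weight among Several Automata

Replace automaton $i$ by $K$ automata with the same action interval, learning parameter and initial density. They draw their actions $w_{i1},\dots,w_{iK}$ independently. The weight used by the system is $K^{-1}\sum_kw_{ik}$, and all $NK$ automata follow (1).

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $K\lambda\ge1/2$. Suppose the ODE of the enlarged team converges to the origin. Then the ratio

$$\frac{R_\infty}{b\log^2(1/b)}$$

is bounded in probability as $b\to0$. If $\nabla^2d$ is negative definite throughout the box, the convergence hypothesis holds for all initial densities allowed by Assumption 2.

*Proof:* The enlarged payoff satisfies the weaker conditions stated at the start of this section. Its normalized Hessian is $\Gamma\otimes\mathbf 1\mathbf 1^{\mathsf t}$, where $\mathbf 1\in\mathbb R^K$ is the vector of ones.

Consider the subspace of states whose components agree within each group of $K$ automata. It contains $\ell'$ and the initial state, and it is invariant under $F$ and $L$. On the corresponding vectors the normalized Hessian acts as $K\Gamma$. Thus (3) holds on this subspace with $\kappa=1/2$. The argument of Lemma 4(1), carried out in the subspace, gives (4) with $\gamma=1/2$.

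The algorithm itself leaves this subspace, but Lemmas 6(1) and 7 apply to the full team. Take $T=\delta/(b\log^2(1/b))$, with $0<\delta<1$. They give, for small $b$,

$$P(\tau\le T)\le C\sqrt\delta,\qquad E[R(T);\,T<\tau]\le C\delta^{-1}b\log^2(1/b).$$

The first assertion follows from (14).

If $\nabla^2d$ is negative definite everywhere, Lemma 5 applies to the enlarged payoff. Every limit point of the means is a maximizer whose coordinates agree within each group. The origin is the only such point. □

## IV. A Threshold Unit for Pattern Recognition

We now consider a single first layer unit of the kind used in [1], with one weight fixed to remove the scale invariance. The feature vector $(\xi_1,\xi_2)$ is uniform on $[0,1]^2$, and

$$P(\text{class 1}\mid\xi_1,\xi_2)=\xi_2.$$

The classes overlap, and the Bayes boundary is $\xi_2=1/2$. The reinforcement is 1 for a correct classification, so $R$ is the excess probability of error.

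For a boundary $\xi_2=\varphi(\xi_1)$ with values in $[0,1]$, and class 1 chosen above it, direct integration gives

$$d=\tfrac34-\int_0^1\big(\varphi(\xi_1)-\tfrac12\big)^2d\xi_1.$$

In all three examples, $w_1\in[-1/8,1/4]$, $w_2\in[-1/4,1/8]$, and $\beta_i=1$. The initial probabilities are equal, on regular grids of mesh $o(\sqrt b)$.

*Example 1:* Let $\varphi=\tfrac12+w_1+w_2\xi_1$. Then

$$d=\tfrac34-\big(w_1^2+w_1w_2+w_2^2/3\big),\qquad\lambda=1-\tfrac{\sqrt3}2\approx0.134.$$

Lemma 5 shows that the ODE converges to the Bayes classifier. We check that the uniform initial state belongs to $\mathcal B_0$.

Put $\varrho=\sqrt3/2$, and use the coordinates $v_1=\sqrt2\,w_1$ and $v_2=-\sqrt{2/3}\,w_2$. Then

$$d=\tfrac34-\tfrac12\big(v_1^2+v_2^2-2\varrho v_1v_2\big).$$

Both action intervals now have positive midpoints $o_i$. For $t>0$, the density $\rho_i(t)$ is a Gaussian with center $z_i=U_i(t)(0)$, restricted to its interval. Writing $m_i$ for its mean, (2) gives

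$$tz_1(t)=\varrho\int_0^tm_2\,ds,\qquad tz_2(t)=\varrho\int_0^tm_1\,ds.$$

Reflection about $z_i$ if $z_i\le o_i$, and about $o_i$ otherwise, shows that $m_i\ge\min(z_i,o_i)$. Since $m_i(0)=o_i>0$, both centers stay positive. They tend to zero, so eventually $m_i\ge z_i$ and

$$\frac d{dt}\big[t(z_1+z_2)\big]\ge\varrho(z_1+z_2).$$

Hence $z_1+z_2\ge ct^{\varrho-1}=ct^{-\lambda}$ for large $t$, and $a\ne0$. By Theorem 1, the final excess error is of order

$$\big(\log(1/b)\big)^{-(\sqrt3-1)/2}.$$

The exponent is about $0.366$.

*Example 2:* Center the first feature, taking $\varphi=\tfrac12+w_1+w_2(\xi_1-\tfrac12)$. Then $d=\tfrac34-w_1^2-w_2^2/12$ and $\lambda=1$. The final excess error is of order $b$.

*Example 3:* Keep the uncentered feature of Example 1, but represent each weight by the average of four automata. Since $4(1-\sqrt3/2)>1/2$, Theorem 2 gives a final excess error of $O(b\log^2(1/b))$ in probability.

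*Remark 3:* Flipping each label with a fixed probability $\eta<1/2$ replaces $d$ by $\eta+(1-2\eta)d$. This leaves $\lambda$ unchanged and only rescales time in the ODE. All three orders are therefore unchanged by such noise.

## V. Conclusion

For a smooth problem with a unique, interior, nondegenerate maximum and binary reinforcement, convergence of the ODE does not ensure that a finely discretized $L_{R-I}$ team is accurate to any power of $b$. The final loss is of order $b$ when $\lambda\ge1/2$. For generic initial densities in the basin, it is a negative power of $\log(1/b)$ when $\lambda<1/2$. In strongly concave problems, sharing each weight among sufficiently many automata restores nearly linear accuracy with the same learning rule.

The theorems determine orders and not limiting constants. They do not cover nonsmooth maxima, or a fixed grid with $b\to0$. We have also not shown that the logarithmic factor or the condition on $K$ in Theorem 2 is necessary.

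## Appendix

*Proof of Lemma 6:* Fix $t\le1/b$ and an automaton, whose index is omitted. Partition its interval into equal cells of length comparable to, and at most, $\hat t^{-1/2}$. Let $x_J$ be the right endpoint of the cell $J$. By (9), $M(0)(J)\le C\hat t^{-1/2}$. For $s\le t$, the function $\omega(s,\cdot)$ varies by at most 1 on $J$. By (6), $H(s,\cdot)$ varies there by at most $C\omega(s,x_J)$.

Let $J'\subset J$ be an interval and put $\phi=1_{J'}/\Lambda(s+b)$. This function is known at time $s$. By (1), the conditional variance of the increment of $M(s)(J')$ is at most

$$b^2\langle p(s),\phi^2\rangle\le4b^2M(s)(J')\sup_J\Lambda(s)^{-1}.$$

On $\{s<\tau\}$, (6) and (10) give

$$\sup_J\Lambda(s)^{-1}\le C\hat s^{-1/2}\exp\big(H(s,x_J)+C\omega(s,x_J)\big).$$

Sum the variances of the stopped martingale. Use $EM(s)(J')\le M(0)(J)\le C\hat t^{-1/2}$ and $\sum_{s<t}b\hat s^{-1/2}\le C\sqrt{\hat t}$. Including the initial error (9), we obtain

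$$\Big(E\big[(M(t)(J')-|J'|)^2;\,t<\tau\big]\Big)^{1/2}\le C\sqrt b\,\max_{s\le t}e^{H(s,x_J)/2+C\omega(s,x_J)}.\tag{16}$$

Now let $|\psi'|\le\omega(t,\cdot)$, and work on $\{t<\tau\}$. By (6) and (10),

$$|\psi-\langle q,\psi\rangle|\le C\omega^2/\sqrt{\hat t}.$$

The function $\Phi=(\psi-\langle q,\psi\rangle)\Lambda(t)$ therefore satisfies

$$|\Phi|+\hat t^{-1/2}|\Phi'|\le Ce^{-H(t,\cdot)+C\omega(t,\cdot)}.$$

Also $\int\Phi\,dx=0$, so $\langle p-q,\psi\rangle=\int\Phi\,(dM(t)-dx)$.

Let $S_J(x)$ be the mass which $dM(t)-dx$ gives to $J\cap(-\infty,x]$. Integration by parts on each cell gives

$$|\langle p-q,\psi\rangle|\le C\sum_Je^{-H(t,x_J)+C\omega(t,x_J)}\Big(|S_J(x_J)|+\sqrt{\hat t}\int_J|S_J(x)|\,dx\Big).$$

The right side does not depend on $\psi$. By (16) and Minkowski's inequality, this automaton contributes at most

$$C\sqrt b\sum_Je^{\Psi(t,x_J)}\tag{17}$$

to $(E[\varepsilon(t)^2;\,t<\tau])^{1/2}$, where

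$$\Psi(t,x)=\max_{s\le t}\big[\tfrac12H(s,x)+C\omega(s,x)\big]-H(t,x)+C\omega(t,x).$$

For $s\le t$ we have $\omega(s,x)\le C(\hat t^{\,1-\gamma}|x|+\hat t^{\,1-2\gamma})$. Hence (7) and $\ell(x)\asymp x^2$ imply

$$\Psi(t,x)\le-\tfrac12t\ell(x)+C\big(\hat t^{\,1-\gamma}|x|+\hat t^{\,1-2\gamma}\big)\le-c\hat tx^2+C\hat t^{\,1-2\gamma}.\tag{18}$$

If $\gamma=1/2$, the sum in (17) is bounded. This proves part 1).

For part 2), bounded $t$ is covered by (18), so let $t$ be large. If $Q$ is a large constant, (18) gives $\Psi\le0$ for $|x|\ge Qt^{-\lambda}$. For the remaining $x$, we have $\omega(s,x)=O(t^{1/2-\lambda})=o(t^{1-2\lambda})$ uniformly in $s\le t$.

Put $s=\sigma t$ and $x=yt^{-\lambda}$. By (8),

$$\frac{\Psi(t,x)}{t^{1-2\lambda}}\le\sup_{0<\sigma\le1}\ \sup_{y\in\mathbb R}\Big[\frac\sigma4(y-a_i\sigma^{-\lambda})^2-\frac12(y-a_i)^2\Big]+o(1).$$

The inner supremum equals $\tfrac14a_i^2\,\vartheta(\sigma)$, where

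$$\vartheta(\sigma)=\frac{2\big(\sigma^{1/2-\lambda}-\sigma^{1/2}\big)^2}{2-\sigma}.$$

For $0<\sigma\le1$,

$$\vartheta(\sigma)\le\frac{2(1-\sqrt\sigma)^2}{2-\sigma}<1,$$

since $3\sigma<4\sqrt\sigma$. Because $\lambda<1/2$, the function $\vartheta$ extends continuously to $[0,1]$ with $\vartheta(0)=0$. Its maximum is therefore less than 1.

Choose $\theta$ strictly between this maximum and 1. There are $O(\sqrt{\hat t})$ cells, and $a_i^2/4\le h/2$. Thus (17) is at most $C\sqrt b\exp(\tfrac12\theta ht^{1-2\lambda})$. Summing over the automata and maximizing over $t\le T$ proves part 2). □
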